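\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\title{Quantile Ranking for Ordinal Regression:\\ Tight Distribution-Free Approximation Ratios for the Concordance Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal regression (OR) models with $k$ classes are often trained by maximizing the mean AUC of $k-1$ binary subproblems, as a substitute for the concordance index. We show that, already with three classes, the exact maximizer can exceed the optimal concordance risk by an unbounded factor. We then prove that a convex pointwise loss has a guarantee for every distribution and every $k$. Ranking by the interpolated conditional median is within a factor $3$ of the optimal risk. Ranking by one randomly chosen conditional quantile is within $3/2$ in expectation, and within $\rho_*=1+4/((1+\sqrt[3]{4})^3-6)\approx1.3533$ if label ties count as half an error. All three constants are tight for quantile ranking as $k\to\infty$. In the same limit, no fixed function of the class posterior beats $3$, and no bounded menu of such functions beats $\rho_*$. Unlabeled data remove these barriers: given the posteriors of an unlabeled pool, we rank the pool within a factor $1+\epsilon$ in polynomial time for every fixed $\epsilon>0$.
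\end{abstract}

\section{Introduction}
Ordinal regression (OR) predicts labels that lie on an ordered scale, such as product ratings, credit grades and disease stages. Most OR models compute one real score and cut it by thresholds. A standard measure of the score is the concordance index, the probability that two instances with different labels are put in the right order \cite{waegeman,furnkranz}.

A model with small prediction error need not rank well \cite{waegeman}. For this reason Shi et al.\ \cite{shi} maximize the mean AUC of the $k-1$ binary splits of the scale, bring unlabeled instances into this objective, and fit the thresholds afterwards. Their aim is a scalable method that ranks well without restrictive distributional assumptions. Their analysis concerns convergence to the optimum of the training objective, and leaves open how good the resulting ranking is.

This question is difficult. With four or more classes, the best decisions for individual pairs can form cycles, and the best ranking can depend on the whole input distribution \cite{nowak}. Existing consistency results for tractable losses avoid cycles by restricting the distribution or the pair costs \cite{clemencon,uematsu,nowak}.

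In this paper we allow cycles and determine how much they cost. The key observation is that two label distributions can be compared through the set of levels at which their quantiles are in the wrong order. If this set is large, the comparison is close, so a wrong decision is cheap. This leads to a method that draws one quantile level at random and minimizes a smooth convex loss. Table~\ref{tab} compares the guarantees.

\begin{table}[ht]
\centering
\caption{Worst-case ratio to the optimal risk when the posteriors are known. $R$ is the concordance risk, and $K$ also charges $1/2$ for tied labels. Constants marked ``tight'' are suprema over $k$.}
\label{tab}
\begin{tabular}{llll}
\toprule
Setting & Method & Reference & Ratio\\
\midrule
Scoring & Mean AUC of the binary splits \cite{shi} & Theorem~\ref{t:dec} & unbounded for $R$\\
 & Expected label & Theorem~\ref{t:dec} & $\Theta(k)$ for $R$\\
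 & Sampling labels from the posterior & \cite{acn,ailon} & $\le2$\\
 & Interpolated median & Theorems~\ref{t:up}, \ref{t:low} & $3$, tight\\
 & Random or tuned quantile & Theorems~\ref{t:up}, \ref{t:low} & $3/2$ for $R$, $\rho_*$ for $K$, tight\\
\midrule
Unlabeled pool & Linear programming & \cite{ailon} & $\le3/2$ for $R$\\
 & Tournament scheme & \cite{kms} & $\le1+\epsilon$ for $K$\\
 & Algorithm~\ref{a:pool} & Theorem~\ref{t:pool} & $\le1+\epsilon$ for $R$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Contributions.} We obtain the following results.
\begin{enumerate}
\item We determine the exact worst-case ratios of quantile ranking, and extend the upper bounds to a stochastic gradient learner up to an additive learning error. We know of no earlier convex pointwise loss whose concordance risk was shown to be within a universal constant of the optimum.
\item We prove lower bounds for all fixed functions of the posterior. As $k\to\infty$, the median is an optimal single rule, and for the risk $K$ quantiles are optimal among bounded menus of rules.
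\item We give a polynomial-time approximation scheme for the concordance risk of an unlabeled pool with given posteriors, for any number of classes and with label ties.
\end{enumerate}

\section{Related Works}
\subsection{Concordance Optimization}
F\"urnkranz et al.\ \cite{furnkranz} studied binary decompositions as a way to obtain a high concordance index. Uematsu and Lee \cite{uematsu} found the optimal score for three classes, and for any $k$ when the pair costs satisfy a scale condition. The concordance index violates that condition for $k\ge4$. Cl\'emen\c{c}on et al.\ \cite{clemencon} assume monotone likelihood ratios. Nowak-Vila et al.\ \cite{nowak} prove consistency of common losses on families without cycles, and give a general method with an expensive inference step. Lukasik et al.\ \cite{lukasik} observed that a rare label can dominate a sum of AUCs, which is the mechanism in Theorem~\ref{t:dec}(a). Our loss is quantile regression \cite{koenker} with the label jittering of Machado and Santos Silva \cite{machado}. The loss is known, and our contribution is its ranking guarantee.

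\subsection{Rank Aggregation and Nontransitive Dice}
Ranking a finite pool with known posteriors is a rank aggregation problem. Sampling one ranking gives ratio $2$ \cite{acn}. Ailon \cite{ailon} extended this to ties by repeated sampling, and obtained $3/2$ by rounding a linear program over the pool. Approximation schemes are known without ties \cite{kms} and for top lists \cite{mauras}. These results allow correlated labels, whereas we use the conditional independence of the learning model.

Independent random variables can beat each other cyclically, with probabilities approaching but not exceeding $3/4$ \cite{usiskin}. Without ties, the factor $3$ for the median is a form of this classical fact. Our lower bound uses Ramsey's theorem to obtain order invariance, as in \cite{yao}, followed by a version of the positional dictatorship argument from social choice \cite{gevers,roberts}.

\section{Preliminaries}
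\subsection{Concordance Risk}
Let $(X,Y)$ and $(X',Y')$ be independent samples with labels in $\{1,\dots,k\}$, and let $\eta(x)$ be the law of $Y$ given $X=x$. The \emph{concordance risk} of a ranking function $f$ is
\[
R(f)=\Pb\big[(f(X)-f(X'))(Y-Y')<0\big]+\tfrac12\Pb\big[f(X)=f(X'),\,Y\ne Y'\big].
\]
The concordance index is $1-R(f)/\Pb(Y\ne Y')$, so a ratio bound for $R$ is a ratio bound for one minus the index. We also use the \emph{Kendall risk}
\[
K(f)=R(f)+\tfrac12\Pb(Y=Y').
\]

For independent labels $Y\sim p$ and $Y'\sim p'$, write
\[
w=\Pb(Y>Y'),\qquad w'=\Pb(Y<Y'),\qquad D=w'-w.
\]
Placing $p$ below $p'$ costs $w$ in $R$ and $(1-D)/2$ in $K$. The opposite order costs $D$ more in both.

Let $R^*=\inf_fR(f)$. Let $R^0=\E\min\{w,w'\}$, where $p=\eta(X)$ and $p'=\eta(X')$. This is the risk of the best pairwise comparator, which need not be transitive, so $R^0\le R^*$. Define $K^*$ and $K^0$ by adding $\frac12\Pb(Y=Y')$. Our upper bounds for scores are relative to $R^0$ or $K^0$, and our lower bounds are relative to $R^*$ or $K^*$. Hence each holds for both benchmarks.

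\subsection{Ordinal Binary Decomposition}
For weights $\lambda_j>0$, the decomposition risk is
\begin{equation}\label{e:dec}
\sum_{j=1}^{k-1}\lambda_j\,\E\Big[\mathbf 1\{Y>j\ge Y'\}\Big(\mathbf 1\{f(X)<f(X')\}+\tfrac12\mathbf 1\{f(X)=f(X')\}\Big)\Big].
\end{equation}
Up to a constant factor, the mean AUC risk of \cite{shi} has $\lambda_j=1/(\pi_j(1-\pi_j))$ with $\pi_j=\Pb(Y>j)$. Under the zero-one loss, its semi-supervised form has the same population value.

\subsection{Interpolated Quantiles}
Let $Y\sim p$ and $Z=Y-\zeta$, where $\zeta$ is independent and uniform on $(0,1)$. The distribution function $F$ of $Z$ is $1$-Lipschitz, and is affine on each class interval $(j-1,j)$. For $u\in(0,1)$, put
\[
Q_u(p)=\inf\{z:F(z)\ge u\},\qquad q_u(x)=Q_u(\eta(x)).
\]

\section{Stochastic Quantile Ranking Method}
\subsection{Random Level}
We draw one level $u$ and use it for all instances. We consider three laws for $u$, each symmetric about $1/2$. The first, $W_{\rm med}$, is the point mass at $1/2$. The second, $W_{\rm tri}$, is triangular, with $\Pb(u<a)=2a^2$ for $a\le1/2$. To define the third, set
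\begin{equation}\label{e:const}
\alpha=\frac1{1+\sqrt[3]4},\qquad
\frac1\beta=\frac2{(1-\alpha)^2}+\frac1{2\alpha^2}-3=\frac1{2\alpha^3}-3,\qquad
\rho_*=1+2\beta.
\end{equation}
Put $\kappa=\beta/(4\alpha^4)$ and define $\xi$ by $1+2\xi=\beta(\alpha^{-2}-1)$. Numerically, $\alpha\approx0.38649$, $\beta\approx0.17665$, $\kappa\approx1.97930$ and $\xi\approx0.00298$. The law $W_*$ has
\[
\Pb(u<a)=\Pb(u>1-a)=\Gamma(a):=\max\{\kappa a^2-\xi,\ 1.9a^2\}\qquad(0\le a\le\tfrac12),
\]
and puts its remaining mass at $1/2$. Note that $\Gamma$ is convex and $\Gamma(a)\le2a^2$.

\subsection{Update Rules}
We use the convex loss
\[
l_u(z,y)=\E_\zeta\big[u(y-\zeta-z)_++(1-u)(z-y+\zeta)_+\big].
\]
Its derivative in $z$ is $l_u'(z,y)=\min\{1,(z-y+1)_+\}-u$, which is bounded by $1$ and is $1$-Lipschitz. Given $X=x$, the expected derivative is $F_x(z)-u$, where $F_x$ is the interpolated distribution function of $\eta(x)$. Thus $q_u$ minimizes the expected loss. We denote the excess loss by
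\[
\Delta_u(f)=\E\,l_u(f(X),Y)-\E\,l_u(q_u(X),Y).
\]
Algorithm~\ref{a:sgd} minimizes it by stochastic gradients with random features $\phi_\omega$ \cite{rahimi}. Each step uses one labeled instance, and its cost does not depend on $k$.

\subsection{Thresholds}
The thresholds are fixed at $1,\dots,k-1$ and need no fitting. The score $q_u$ then predicts the label $\lceil q_u(x)\rceil$.

\subsection{Algorithms}
Algorithm~\ref{a:sgd} learns a score from labeled data. Algorithm~\ref{a:pool} orders a given unlabeled pool $x_1,\dots,x_n$. Write $w_{il}=\Pb(Y_i>Y_l)$ for independent $Y_i\sim\eta(x_i)$. The risk of an order $\prec$ is
\[
R_n(\prec)=\binom n2^{-1}\sum_{i\prec l}w_{il}.
\]
We use the following theorem of Kenyon-Mathieu and Schudy \cite{kms}. \emph{For every fixed $\delta\in(0,1)$, given nonnegative costs with $\delta\le c_{il}+c_{li}\le1$ for all $i\ne l$, one can find in polynomial time an order whose cost $\sum_{i\prec l}c_{il}$ is at most $1+\delta$ times the minimum.} It does not apply to $w$ directly, because label ties can make $w_{il}+w_{li}$ arbitrarily small.

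\begin{algorithm}[ht]
\caption{Stochastic quantile ranking}\label{a:sgd}
\begin{algorithmic}[1]
\REQUIRE A level law $W$ and independent labeled samples $(x_i,y_i)_{i=1}^t$.
\STATE Draw $u\sim W$ and independent features $\omega_1,\dots,\omega_M$, where $M=\lceil\sqrt t\rceil$.
\STATE Set $\Phi(x)=M^{-1/2}(\phi_{\omega_1}(x),\dots,\phi_{\omega_M}(x))$ and $\theta_1=0$.
\FOR{$i=1,\dots,t$}
\STATE $\theta_{i+1}=\theta_i-t^{-1/2}\,l_u'(\theta_i^\top\Phi(x_i),y_i)\,\Phi(x_i)$.
\ENDFOR
\RETURN $\hat f=t^{-1}\sum_{i=1}^t\theta_i^\top\Phi$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Ranking an unlabeled pool}\label{a:pool}
\begin{algorithmic}[1]
\REQUIRE Posteriors $\eta(x_1),\dots,\eta(x_n)$ and a rational $\epsilon\in(0,1]$.
\STATE Set $\delta=\epsilon/8$ and form the disjoint groups $V_j=\{i:\Pb(Y_i=j)\ge1-\delta\}$.
\STATE Sort each $V_j$ by increasing $\Pb(Y_i>j)-\Pb(Y_i<j)$, breaking ties arbitrarily.
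\STATE For $i,l$ in the same group, set $c_{il}=0$ if $i$ is sorted before $l$, and $c_{il}=1$ otherwise.
\STATE For all other pairs, set $c_{il}=w_{il}$.
\RETURN The order found by the algorithm of \cite{kms} for $c$ and $\delta$.
\end{algorithmic}
\end{algorithm}

\section{Approximation Analysis}
In this section we analyze the decomposition, then quantile ranking, and finally the two algorithms. The proofs are in the Appendix.

\begin{theorem}[Ratio of the decomposition]\label{t:dec}\leavevmode
\begin{enumerate}
\item[(a)] Take the mean AUC weights and $k=3$. For each $\epsilon\in(0,1)$ there is a distribution with $R^*\le\epsilon/4$ on which every minimizer $f$ of \eqref{e:dec} has $R(f)\ge(1-\epsilon)/8$. With any ordered thresholds, $f$ also has mean absolute error at least $(1-\epsilon)/8$, while the optimum is at most $\epsilon/4$.
\item[(b)] Take $k\ge4$ and any weights that do not depend on the distribution. On some distribution with $R^*>0$, every minimizer has $R(f)\ge\frac{k-3}6R^*$. With equal weights, $R(f)\le(k-1)R^0$ on every distribution.
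\end{enumerate}
\end{theorem}

For a finite family $\mathcal J$ of intervals, let $L_{\mathcal J}$ be the sum of their lengths and $S_{\mathcal J}$ the sum of their squared lengths. The first lemma reduces a pair of posteriors, including their label ties, to such families.

\begin{lemma}[Quantile gaps]\label{l:gap}
For any $p,p'$ there are a finite family $\mathcal I$ of disjoint open subintervals of $(0,1)$ and a random subfamily $\mathcal J\subseteq\mathcal I$ such that $Q_u(p)<Q_u(p')$ for all $u\in\bigcup\mathcal I$, and
\[
D\le\E S_{\mathcal J}\le S_{\mathcal I},\qquad
2w\ge\E\big[2L_{\mathcal J}-L_{\mathcal J}^2-S_{\mathcal J}\big].
\]
\end{lemma}

\begin{lemma}[Mass outside the gaps]\label{l:mass}
Let $\mathcal J$ be a finite family of disjoint open subintervals of $(0,1)$, and let $A$ be the complement of their union. Then
\[
4W_{\rm tri}(A)\,S_{\mathcal J}\le2L_{\mathcal J}-L_{\mathcal J}^2-S_{\mathcal J},\qquad
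W_*(A)\,S_{\mathcal J}\le\beta(1-S_{\mathcal J}).
\]
\end{lemma}

Together they bound the cost of a wrong decision for each pair.

\begin{lemma}[Error on one pair]\label{l:pair}
For any $p,p'$, let $\chi=\Pb_{u\sim W}[Q_u(p)\ge Q_u(p')]$. Then
\[
\chi D\le2w\ \text{ for }W_{\rm med},\qquad
\chi D\le\tfrac12w\ \text{ for }W_{\rm tri},\qquad
\chi D\le\beta(1-D)\ \text{ for }W_*.
\]
\end{lemma}

\begin{theorem}[Ratio of quantile ranking]\label{t:up}
For every $k$ and every distribution,
\[
R(q_{1/2})\le3R^0,\qquad
\E_{u\sim W_{\rm tri}}R(q_u)\le\tfrac32R^0,\qquad
\E_{u\sim W_*}K(q_u)\le\rho_*K^0.
\]
For each $m$ there are $m$ levels, independent of $k$ and of the distribution, of which the best has $K(q_u)\le(\rho_*+O(m^{-1/4}))K^0$. Moreover, $\lceil q_{1/2}\rceil$ has the optimal mean absolute error, and $\lceil q_u\rceil$ with $u\sim W_{\rm tri}$ is within $5/4$ of it in expectation.
\end{theorem}

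\begin{remark}\label{r:cont}
A ratio bound for $R$ implies the same bound for $K$. Since Lemma~\ref{l:pair} holds pair by pair, the guarantees survive any change of the input distribution. The bound $\rho_*$ also holds for real labels with continuous conditional laws, such as uncensored survival times, using ordinary quantiles. In that case $R=K$.
\end{remark}

A \emph{rule} is a fixed real function $\psi$ of the posterior, and it scores $x$ by $\psi(\eta(x))$. Minimizing a fixed pointwise loss separately at each posterior gives a rule. A menu of rules models a grid of hyperparameters, from which we may select the best in hindsight.

\begin{theorem}[Lower bounds]\label{t:low}
For every $\epsilon>0$ and every $m$, the following hold for all sufficiently large $k$. Each distribution below has $R^*>0$.
\begin{enumerate}
\item[(a)] For every rule there is a distribution on which it has $R\ge(3-\epsilon)R^*$ and $K\ge(3-\epsilon)K^*$.
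\item[(b)] For any $m$ rules there is one distribution on which all of them, and all $q_u$ with $u\in(0,1)$, have $R\ge(\rho_*-\epsilon)R^*$ and $K\ge(\rho_*-\epsilon)K^*$.
\item[(c)] There is a distribution on which $R(q_u)\ge(\frac32-\epsilon)R^*$ for all $u\in(0,1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Thus the constants $3$, $3/2$ and $\rho_*$ in Theorem~\ref{t:up} cannot be lowered. Parts (a) and (b) use Ramsey's theorem and need very large $k$. They limit guarantees that are uniform in $k$, and do not cover menus that grow with $k$ or general randomized scores.
\end{remark}

For learning we need one condition on the features.

\begin{assumption}[Bounded features]\label{as}
$|\phi_\omega(x)|\le1$ for all $\omega$ and $x$. We write $\mathcal H$ for the reproducing kernel Hilbert space of the kernel $\E_\omega[\phi_\omega(x)\phi_\omega(x')]$.
\end{assumption}

\begin{theorem}[Learning guarantee]\label{t:learn}
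Under Assumption~\ref{as}, put
\[
\mathcal E_t=\E_{u\sim W}\inf_{g\in\mathcal H}\Big\{\Delta_u(g)+\frac{1+\|g\|_{\mathcal H}^2}{\sqrt t}\Big\}.
\]
Algorithm~\ref{a:sgd} satisfies $\E R(\hat f)\le\rho R^0+20\mathcal E_t^{1/4}$, with $\rho=3$ for $W_{\rm med}$ and $\rho=3/2$ for $W_{\rm tri}$. For $W_*$ it satisfies $\E K(\hat f)\le\rho_*K^0+20\mathcal E_t^{1/4}$. If $\mathcal H$ is dense in $L^1$ of the input distribution, as it is for a Gaussian kernel on $\mathbb R^d$, then $\mathcal E_t\to0$.
\end{theorem}

Finally, an algorithm that sees the unlabeled instances together is not subject to Theorem~\ref{t:low}.

\begin{theorem}[Approximation scheme for a pool]\label{t:pool}
Fix a rational $\epsilon\in(0,1]$. Given rational posteriors, Algorithm~\ref{a:pool} runs in time polynomial in $n$, $k$ and their bit length, and its output satisfies
\[
R_n(\prec)\le(1+\epsilon)\min_{\prec'}R_n(\prec').
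\]
If it is given estimated posteriors whose average total variation error on the pool is $\tau$, the bound holds with $6\tau$ added.
\end{theorem}

\section{Conclusion}
Maximizing the mean AUC of the binary splits gives no multiplicative guarantee for the concordance risk. Quantile regression does, with exact worst-case ratio $3$ at the median and $3/2$ at the best level, and with ratio $\rho_*$ at the best level for the Kendall risk. An unlabeled pool with known posteriors can be ranked within $1+\epsilon$. The results are theoretical, and we report no experiments. We have not determined whether bounded menus of other rules can approach $\rho_*$ for $R$, nor the best ratio of general randomized scores.

\appendix
\section{Detailed Proof of the Decomposition Bounds}
\begin{proof}[Proof of Theorem~\ref{t:dec}]
Put $s(x)=\sum_j\lambda_j\Pb(Y>j\mid X=x)$. In \eqref{e:dec}, the cost of placing $x$ below $x'$ minus the cost of the opposite order is $s(x)-s(x')$. So $s$ makes the best decision on every pair. Every minimizer $f$ therefore satisfies $s(X)<s(X')\Rightarrow f(X)<f(X')$ almost surely.

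(a) Let $x_1,x_2,x_3$ have masses $3/8,1/2,1/8$. The labels of $x_1$ and $x_2$ are $1$ and $2$. The label of $x_3$ is $3$ with probability $\epsilon$, and $1$ otherwise. Then $\pi_1=1/2+\epsilon/8$ and $\pi_2=\epsilon/8$, so
\[
s(x_1)=0,\qquad s(x_2)=\lambda_1<5,\qquad s(x_3)\ge\epsilon\lambda_2\ge8.
\]
Hence $f(x_2)<f(x_3)$ and $R(f)\ge(1-\epsilon)/8$. The order $x_1,x_3,x_2$ errs only when a label $3$ occurs, so $R^*\le\epsilon/4$.

Ordered thresholds on $f$ either predict $1$ at $x_2$, or predict at least $2$ at $x_3$. In both cases the mean absolute error is at least $(1-\epsilon)/8$. Predicting $1,2,1$ at $x_1,x_2,x_3$ has error $\epsilon/4$.

(b) Let $\lambda_j$ be the smallest weight. By reversing the scale we may assume $j\le k/2$. Put $\epsilon=3/k$ and take two instances of mass $1/2$. The label of $x_1$ is $j+1$. The label of $x_2$ is $k$ with probability $\epsilon$, and $j$ otherwise. Then
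\[
s(x_2)-s(x_1)=\epsilon\sum_{i\ge j}\lambda_i-\lambda_j>0,
\]
so $R(f)\ge(1-\epsilon)/2$. The opposite order errs only when a label $k$ occurs, so $0<R^*\le\epsilon$. This gives the ratio $(k-3)/6$.

With equal weights, $s$ orders instances by their expected label. If $\E Y\le\E Y'$, then
\[
w\le\E(Y-Y')_+\le\E(Y'-Y)_+\le(k-1)w'.
\]
So almost every pair costs at most $(k-1)\min\{w,w'\}$.
\end{proof}

\section{Detailed Proof of the Upper Bounds}
\subsection{Proof of Lemma~\ref{l:gap}}
Let $Z,Z'$ be the independent jittered labels, with distribution functions $F,F'$. Call each of the finitely many components of $\{F>F'\}$ a \emph{gap}. Cut $[0,k]$ into pieces at the endpoints of the gaps. Since $F=F'$ at every cut, each piece $P$ has the same probability $\ell_P$ under $Z$ and $Z'$. Each gap has positive probability.

To a gap $G$ associate the interval $I_G=(F(\inf G),F(\sup G))$, whose length is $\ell_G$. Let $\mathcal I$ be the family of these intervals. If $u\in I_G$, then $z=Q_u(p')$ lies in $G$ and $F(z)>F'(z)=u$. By continuity, $Q_u(p)<z$.

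Put $\sigma_G=\Pb(Y<Y'\mid Z,Z'\in G)$. Form $\mathcal J$ by keeping each $I_G$ independently with probability $\sigma_G$.

\emph{Bound on $D$.} Given $Y=Y'$, the variables $Z,Z'$ are exchangeable. Hence $D=\E\,\mathrm{sign}(Z'-Z)$. The contributions from $Z,Z'$ in different pieces cancel. The contribution from $Z,Z'\in P$ is $2\int_P(F-F')\,dF'$, which is at most zero unless $P$ is a gap. For a gap $G$, exchangeability on label ties shows that the contribution equals
\[
\E\big[\mathrm{sign}(Y'-Y)\,\mathbf 1\{Z,Z'\in G\}\big]\le\sigma_G\ell_G^2.
\]
Thus $D\le\sum_G\sigma_G\ell_G^2=\E S_{\mathcal J}\le S_{\mathcal I}$.

\emph{Bound on $w$.} If $Z$ lies in a later piece than $Z'$, then $Y>Y'$ unless both lie in one class interval. Since $F-F'$ is affine on a class interval, that open interval contains at most one cut, and $F-F'$ changes sign there. Hence two different gaps never share a class, and a pair of gaps $G,G'$ contributes $\ell_G\ell_{G'}$ to $w$.

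Now take a gap $G$ and a piece $P$ that is not a gap. We claim that they contribute at least $\sigma_G\ell_G\ell_P$. This is clear if they share no class. Otherwise they share one class $j$, whose interval they split into parts $G_j$ and $P_j$. Both densities are constant on this interval, so the probability lost to a label tie is
\[
\Pb(Z\in G_j)\Pb(Z'\in P_j)=\Pb(Z'\in G_j)\Pb(Z\in P_j).
\]
If $P$ precedes $G$, then $j$ is the lowest class meeting $G$. So $Z\in G$ and $Z'\in G_j$ imply $Y\ge Y'$, which gives $\Pb(Z'\in G_j)\le(1-\sigma_G)\ell_G$. If $P$ follows $G$, then $j$ is the highest class meeting $G$, and in the same way $\Pb(Z\in G_j)\le(1-\sigma_G)\ell_G$. In both cases the loss is at most $(1-\sigma_G)\ell_G\ell_P$, which proves the claim.

The pieces that are not gaps have total probability $1-L_{\mathcal I}$. Therefore
\[
w\ge\sum_{G<G'}\ell_G\ell_{G'}+(1-L_{\mathcal I})\,\E L_{\mathcal J}.
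\]
For every outcome of $\mathcal J$, counting only pairs with at least one kept gap gives
\[
\sum_{G<G'}\ell_G\ell_{G'}\ge\tfrac12(L_{\mathcal J}^2-S_{\mathcal J})+L_{\mathcal J}(L_{\mathcal I}-L_{\mathcal J}).
\]
Taking expectations and substituting proves the lemma.\qed

\subsection{Proof of Lemma~\ref{l:mass}}
\emph{Reduction to two intervals.} Each of the two laws has a symmetric density that is nondecreasing on $(0,1/2)$, and possibly an atom at $1/2$. Slide the intervals lying left of $1/2$ until they are packed against $0$, and those lying right of $1/2$ until they are packed against $1$. No interval gains mass.

At most one interval contains $1/2$. Slide it towards the side on which its midpoint lies, choosing either side in case of a tie, until it joins the packed part. Its leading endpoint is always at least as far from $1/2$ as its trailing endpoint, so it gains no mass.

The intervals now fill $(0,a)$ and $(1-b,1)$, except for finitely many junctions different from $1/2$. Thus
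\[
a+b=L:=L_{\mathcal J},\qquad S:=a^2+b^2\ge S_{\mathcal J},\qquad W(A)\le W([a,1-b]).
\]
We may assume $a\ge b$ and $S>0$. It suffices to prove
\begin{equation}\label{e:two}
\big(1+4W_{\rm tri}([a,1-b])\big)S\le2L-L^2,\qquad
W_*([a,1-b])\le h(S):=\beta(1/S-1).
\end{equation}

\emph{The triangular law.} If $a\le1/2$, the mass of $[a,1-b]$ is $1-2S$. With $r=\sqrt S\le L\le1$,
\[
2L-L^2-(5-8S)S\ge2r-6r^2+8r^4=2r(1+r)(1-2r)^2\ge0.
\]
If $a>1/2$, put $c=1-a$, so that $b\le c<a$. The mass is $2c^2-2b^2$, and
\[
(1+8c^2-8b^2)(a^2+b^2)\le a^2+8a^2c^2+b^2\le a^2+2ac+b(2c-b)=2L-L^2.
\]
The second inequality uses $4ac\le1$ and $b\le c$.

\emph{The law $W_*$.} The function $h$ is convex, and its tangent at $2\alpha^2$ gives
\begin{equation}\label{e:tan}
h(S)\ge1+2\xi-\kappa S,\qquad\text{with equality at }S=2\alpha^2.
\end{equation}
We first show that
\begin{equation}\label{e:env}
\Gamma(c)\le h((1-c)^2)\qquad(0\le c\le\tfrac12).
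\end{equation}
For the branch $1.9c^2$, it is enough that $1.9\,c(1-c)^2/(2-c)\le\beta$. The fraction is largest at $c=(3-\sqrt5)/2$, where it equals $(5\sqrt5-11)/2<0.091$. Since $1.9\cdot0.091<\beta$, this branch satisfies \eqref{e:env}.

For the other branch, let $v(c)=h((1-c)^2)-\kappa c^2+\xi$. Equation \eqref{e:const} says that $2h((1-\alpha)^2)+h(2\alpha^2)=1$. With the equality in \eqref{e:tan}, this gives $v(\alpha)=0$. The identity $(1-\alpha)^3=4\alpha^3$ gives $v'(\alpha)=0$. The function $v''(c)=6\beta(1-c)^{-4}-2\kappa$ is increasing and is positive at $\alpha$. So $v$ is first concave and then convex, with $\alpha$ in the convex part. It follows that $v\ge0$ on the convex part. Since $v(0)=\xi>0$, also $v\ge0$ on the concave part. This proves \eqref{e:env}.

We now check the second inequality of \eqref{e:two}, writing $c=1-a$.
\begin{itemize}
\item If $a\le1/2$, the mass is $1-\Gamma(a)-\Gamma(b)\le1+2\xi-\kappa S$, and \eqref{e:tan} applies.
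\item If $1/2<a\le0.56$, then $c\ge0.44$ and $\Gamma(c)=\kappa c^2-\xi$. Also $\kappa(a^2+c^2)\le1.98\cdot0.5072<1.005<1+2\xi$. So the mass is $\Gamma(c)-\Gamma(b)\le\kappa c^2-\kappa b^2\le1+2\xi-\kappa S$, and \eqref{e:tan} applies.
\item If $a>0.56$, then $\beta/a^4<1.9$. By \eqref{e:env} and the convexity of $h$, the mass is
\[
\Gamma(c)-\Gamma(b)\le h(a^2)-\beta b^2/a^4\le h(a^2+b^2).
\]
\end{itemize}
This completes the proof.\qed

\subsection{Proof of Lemma~\ref{l:pair}}
Take $\mathcal I$ and $\mathcal J$ from Lemma~\ref{l:gap}. For every subfamily of $\mathcal I$, the number $\chi$ is at most the $W$-mass outside its union.

For $W_{\rm tri}$, Lemma~\ref{l:mass} gives $4\chi S_{\mathcal J}\le2L_{\mathcal J}-L_{\mathcal J}^2-S_{\mathcal J}$. Taking expectations gives $4\chi D\le2w$.

For $W_*$, we have $\chi D\le\chi S_{\mathcal I}\le\beta(1-S_{\mathcal I})\le\beta(1-D)$.

For $W_{\rm med}$, we may assume $\chi=1$. Then no interval contains $1/2$, so all lengths are at most $1/2$. Hence $2S_{\mathcal J}\le L_{\mathcal J}\le2L_{\mathcal J}-L_{\mathcal J}^2$, and taking expectations gives $D\le2w$.\qed

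\subsection{Proof of Theorem~\ref{t:up} and Remark~\ref{r:cont}}
Condition on two instances, and name their posteriors so that $D\ge0$. The best decision costs $w$ in $R$ and $(1-D)/2$ in $K$. Quantile ranking costs at most $\chi D$ more in expectation. Lemma~\ref{l:pair} gives the three ratios.

\emph{Finitely many levels.} Let $W_m$ give weight $1/m$ to the quantile of $W_*$ at each of the probabilities $(i-\frac12)/m$. The two laws differ by at most $1/m$ on each interval. Since $\Gamma(a)\le2a^2$, all these levels are at distance at least $1/(2\sqrt m)$ from $0$ and $1$.

Fix a pair and define $\chi$ using $W_m$. We may assume $\chi>0$ and $\mathcal I\ne\emptyset$. Put $S=S_{\mathcal I}$, and let $\ell_1$ be the largest length in $\mathcal I$. Some level lies outside the longest interval, so
\[
1-S\ge1-\ell_1\ge\frac1{2\sqrt m}.
\]
Let $S_N$ be the sum of squared lengths of the $N$ longest intervals. Then $S-S_N\le(1-\ell_1)/N\le(1-S)/N$. Applying Lemma~\ref{l:mass} to those intervals gives
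\[
\chi S\le\beta(1-S_N)+\frac Nm+(S-S_N)\le\Big(\beta+\frac2N+\frac{2N}{\sqrt m}\Big)(1-S).
\]
Take $N=\lceil m^{1/4}\rceil$ and use $D\le S$. The average of $K(q_u)$ over the $m$ levels is then at most $(\rho_*+O(m^{-1/4}))K^0$, and so is the minimum.

\emph{Absolute error.} The absolute error is the number of splits $j$ that separate the prediction from the label. We have $\lceil q_u(x)\rceil\le j$ exactly when $u\le F_x(j)$. The smallest possible error on split $j$ is $v=\min\{F_x(j),1-F_x(j)\}$, and $u=1/2$ attains it. Under $W_{\rm tri}$ the error is $v+2v^2(1-2v)\le5v/4$.

\emph{Continuous labels.} Take $Z=Y$. There are at most countably many gaps, and
\[
D=2\int(F-F')\,dF'\le\sum_G2\int_G\big(F'(\sup G)-F'\big)\,dF'=\sum_G\ell_G^2.
\]
Apply the second inequality of Lemma~\ref{l:mass} to finite families of gaps and pass to the limit. This gives $\chi D\le\beta(1-D)$, as before.\qed

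\section{Detailed Proof of the Lower Bounds}
We identify an $r$-set of classes $T=\{T_1<\dots<T_r\}$ with the uniform law on it. A rule is \emph{led by coordinate $i$} on a set of classes if, for $r$-subsets of that set, $T_i<T_i'$ implies $\psi(T)<\psi(T')$. It is \emph{improper} on that set if $\psi(T)\ge\psi(T')$ whenever $T$ lies entirely below $T'$. The rule $Q_u$ is led by coordinate $\lceil ur\rceil$ on every set.

\begin{lemma}[Leading coordinate]\label{l:ramsey}
Given $r,m,N$, the following holds for all large $k$. For any $m$ rules there are $N$ classes on which each rule is either improper or led by a coordinate.
\end{lemma}
\begin{proof}
For a $2r$-set of classes and $i\in\{0,\dots,r\}$, let $C$ consist of its elements in positions $i+1,\dots,i+r$, and let $T$ consist of the others. Color the $2r$-set by the signs of $\psi(C)-\psi(T)$, for all $i$ and all $m$ rules. There are at most $3^{m(r+1)}$ colors. By Ramsey's theorem, for large $k$ there is a set $\Lambda$ of $(2r+1)(N+1)$ classes whose $2r$-subsets all have the same color. Select $N$ of its elements, leaving at least $2r$ unselected elements between any two and at both ends.

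Fix a rule. If its sign at $0$ is nonnegative, the rule is improper. Otherwise $\psi(T)<\psi(T')$ whenever $T$ lies entirely below $T'$ in $\Lambda$, so its sign at $r$ is positive. Choose $i$ such that the sign is negative at $i-1$ and nonnegative at $i$.

Let $T,T'$ consist of selected classes, with $T_i<T_i'$. Let $C$ be the $r$ elements of $\Lambda$ just after $T_i$, and $C'$ the $r$ elements just before $T_i'$. Then $C$ lies entirely below $C'$. The signs at $i$, $0$ and $i-1$ give
\[
\psi(T)\le\psi(C)<\psi(C')<\psi(T').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
\emph{Blocks.} For integers $a,b\ge0$ with $a+b<r$, a block of type $(a,b)$ consists of $n$ disjoint $r$-sets $T^1,\dots,T^n$. Their elements appear on the scale in the following stages.
\begin{enumerate}
\item First come the $a$ lowest elements of $T^1$, then those of $T^2$, and so on up to $T^n$.
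\item For each $i=a+1,\dots,r-b$ there is a stage containing the $i$-th elements in the reverse order $T^n,\dots,T^1$.
\item Last come the $b$ highest elements of $T^1$, then those of $T^2$, and so on up to $T^n$.
\end{enumerate}
Compare $p=T^l$ and $p'=T^{l'}$ with $l<l'$. Pairs of elements from different stages cancel, so
\[
D=\frac{a^2+b^2-(r-a-b)}{r^2}.
\]
We use only types with $D>0$. The natural order $T^1,\dots,T^n$ costs $(1-D)/2$ on each pair. A rule led by a coordinate in $\{a+1,\dots,r-b\}$ reverses every pair and pays $(1+D)/2$.

\emph{The distribution.} Take a list of types, with values $D_s$ and masses $\mu_s$ summing to $1$. On the classes given by Lemma~\ref{l:ramsey}, place four blocks of each type, one after another along the scale. Each $r$-set in a block of type $s$ is the posterior of one instance, of mass $\mu_s/(4n)$.

The natural order makes no error between blocks. Label ties occur only when $X=X'$, and such a pair costs $1/2$ in $K$. Hence
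\[
0<R^*\le K^*\le\frac14\sum_s\mu_s^2\Big(\frac{1-D_s}2+\frac{D_s}{2n}\Big)\le\frac18.
\]
Two instances lie in different blocks with probability at least $3/4$. So an improper rule has $R\ge3/8\ge3K^*$. A rule that reverses the blocks of type $s_0$ has
\[
K\ge R\ge\frac{1-1/n}4\Big(\sum_s\mu_s^2\frac{1-D_s}2+\mu_{s_0}^2D_{s_0}\Big).
\]
Below we choose $r$ large, then $n$ large, and then apply Lemma~\ref{l:ramsey} with $N=12nr$.

(a) If the rule is led by coordinate $i$, use the single type $(i-1,r-i)$. If it is improper, use this type with $i=1$. In either case $D\ge((r-1)^2/2-1)/r^2$, which tends to $1/2$. Both ratios are therefore at least $3-O(1/r+1/n)$.

(b) Put $a=\lfloor\alpha r\rfloor$ and use the types $(0,r-a)$, $(a,a)$ and $(r-a,0)$. Their reversing coordinates cover $\{1,\dots,r\}$, so every rule led by a coordinate reverses one type. This includes every $Q_u$. Choose $\mu_s\propto D_s^{-1/2}$. As $n\to\infty$, the lower bound on both ratios tends to
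\[
1+\frac2{\sum_s(1/D_s-1)}.
\]
As $r\to\infty$, the values $D_s$ tend to $(1-\alpha)^2$, $2\alpha^2$ and $(1-\alpha)^2$. By \eqref{e:const}, the expression tends to $1+2\beta=\rho_*$.

(c) Choose $\frac12-\frac1n<a_1<\dots<a_n<\frac12$. Instance $i$ has label $i$ with probability $a_i$, and label $n+1$ otherwise. For $i<l$, placing $i$ below $l$ costs $(1-a_i)a_l=\frac14+O(1/n)$. The opposite order costs $a_i=\frac12+O(1/n)$. For $u\ge1/2$, the score of instance $i$ is
\[
n+1-\frac{1-u}{1-a_i},
\]
which is strictly decreasing in $i$. So these levels reverse every pair.

Place the mirror image of this population on the classes $n+2,\dots,2n+2$. All levels $u\le1/2$ reverse it. Give the $2n$ instances equal mass. Then
\[
R^*\le\tfrac14\big(\tfrac14+\tfrac14\big)+O(1/n),\qquad
R(q_u)\ge\tfrac14\big(\tfrac12+\tfrac14\big)-O(1/n)
\]
for every $u$, and $R^*>0$. Letting $n$ grow proves (c).
\end{proof}

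\section{Detailed Proof of the Algorithmic Guarantees}
\subsection{Proof of Theorem~\ref{t:learn}}
\emph{Excess loss.} Fix $u$ and $g\in\mathcal H$. Write $g=\E_\omega[v(\omega)\phi_\omega]$ with $\E v^2=\|g\|_{\mathcal H}^2$, and put $\theta=M^{-1/2}(v(\omega_1),\dots,v(\omega_M))$. Then $\E\|\theta\|^2=\|g\|_{\mathcal H}^2$. Also $\theta^\top\Phi(x)$ has mean $g(x)$ and variance at most $\|g\|_{\mathcal H}^2/M$. Since $l_u'$ is $1$-Lipschitz,
\[
\E\Delta_u(\theta^\top\Phi)\le\Delta_u(g)+\frac{\|g\|_{\mathcal H}^2}{2M}.
\]
The stochastic gradients have norm at most $1$. Expanding $\|\theta_{i+1}-\theta\|^2$, summing over $i$ and using convexity gives, conditionally on the features,
\[
\E\Delta_u(\hat f)\le\Delta_u(\theta^\top\Phi)+\frac{\|\theta\|^2+1}{2\sqrt t}.
\]
Taking the infimum over $g$ and averaging over $u$ yields $\E\Delta_u(\hat f)\le\mathcal E_t$.

The conditional excess loss at $z$ is $\int_{q_u(x)}^z(F_x(s)-u)\,ds$. It is at least $\frac12(F_x(z)-u)^2$, because $F_x$ is nondecreasing and $1$-Lipschitz. Hence
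\[
\E\big(F_X(\hat f(X))-u\big)^2\le2\mathcal E_t.
\]

\emph{From loss to ranking.} We may assume $\delta:=\mathcal E_t^{1/4}<1$. Call $x$ \emph{good} if
\[
|F_x(\hat f(x))-u|<\delta\min\{u,1-u\}.
\]
All three laws satisfy $\Pb(\min\{u,1-u\}<\sqrt\delta)\le4\delta$. By Markov's inequality, $X$ fails to be good with probability at most $4\delta+2\mathcal E_t/\delta^3=6\delta$.

Fix instances $x,x'$ whose posteriors $p,p'$ have $D\ge0$. Extend the scale by classes $0$ and $k+1$. Let $\tilde p$ be $(1-\delta)p$ plus mass $\delta$ at $k+1$, and let $\tilde p'$ be $(1-\delta)p'$ plus mass $\delta$ at $0$. If both instances are good, their scores lie in $(0,k)$, and
\[
\tilde F(\hat f(x))<(1-\delta^2)u<u,\qquad
1-\tilde F'(\hat f(x'))<(1-\delta^2)(1-u)<1-u.
\]
So for good instances, $\hat f(x)\ge\hat f(x')$ implies $Q_u(\tilde p)\ge Q_u(\tilde p')$. The last event depends only on $u$. Let $\tilde\chi$ be its probability.

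Let $c_0$ be the optimal cost of the original pair, namely $w$ for $R$ and $(1-D)/2$ for $K$. Let $\rho\le3$ be the claimed ratio. The perturbation changes $c_0$ by at most $2\delta$ and $D$ by at most $4\delta$. Lemma~\ref{l:pair} for $\tilde p,\tilde p'$ therefore gives
\[
\tilde\chi D\le(\rho-1)(c_0+2\delta)+4\delta\le(\rho-1)c_0+8\delta.
\]
Pairs containing an instance that is not good add at most $12\delta$ in total. Integrating gives the additive term $20\delta$.

\emph{Convergence.} Suppose that $\mathcal H$ is dense in $L^1$. Since $q_u$ is bounded and the loss is Lipschitz, $\inf_g\Delta_u(g)=0$ for each $u$. So the integrand in $\mathcal E_t$ tends to zero. Taking $g=0$ bounds it by $k+1$, and dominated convergence gives $\mathcal E_t\to0$.\qed

\subsection{Proof of Theorem~\ref{t:pool}}
\emph{The modified costs are admissible.} Within a group, $c_{il}+c_{li}=1$. For all other pairs, $c_{il}+c_{li}=\Pb(Y_i\ne Y_l)$. If one of the two instances is in no group, all its class probabilities are below $1-\delta$, so this sum exceeds $\delta$. If they lie in different groups, it is at least $1-2\delta\ge\delta$. Thus the theorem of \cite{kms} applies, and the running time follows.

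Fix an optimal order for the costs $w$. Split its total cost as $A+B$, where $A$ comes from pairs within a group. For a fixed class $j$ and any instance $i$, write $a_i=\Pb(Y_i<j)$ and $b_i=\Pb(Y_i>j)$.

\emph{Sorting is nearly optimal within a group.} For $i,l\in V_j$,
\[
(1-\delta)(b_i+a_l)\le w_{il}\le b_i+a_l.
\]
If $i$ is sorted before $l$, then $b_i+a_l\le b_l+a_i$. Hence $w_{il}\le\min\{w_{il},w_{li}\}/(1-\delta)$. So the sorted orders of all groups have total internal cost at most $A/(1-\delta)$.

\emph{Sorting a group costs little on the other pairs.} In any order, sort the members of $V_j$ among the positions that they occupy. Fix $l\notin V_j$. Equally many members cross $l$ in the two directions. Match each $i$ that moves from before $l$ to after $l$ with an $i'$ that moves the other way. Then $b_{i'}-a_{i'}\le b_i-a_i$. The cost of these two pairs changes by
\[
(w_{li}+w_{i'l})-(w_{il}+w_{li'})=\E\big[\mathrm{sign}(Y_l-Y_i)-\mathrm{sign}(Y_l-Y_{i'})\big].
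\]
Given $Y_l=j$, the expectation is $(b_{i'}-a_{i'})-(b_i-a_i)\le0$. Given $Y_l>j$, both expected signs lie in $[1-2\delta,1]$. Given $Y_l<j$, both lie in $[-1,-1+2\delta]$. So the increase is at most $2\delta(a_l+b_l)$. The old cost satisfies
\[
w_{il}+w_{li'}\ge(1-\delta)(a_l+b_l).
\]
Thus sorting $V_j$ multiplies the total cost between $V_j$ and $l$ by at most $\gamma=(1+\delta)/(1-\delta)$. It does not affect pairs that have no member in $V_j$.

\emph{Combining the bounds.} Start from the optimal order and sort the groups one at a time. The cost between two groups is multiplied by at most $\gamma^2$, and the cost between a group and an ungrouped instance by at most $\gamma$. The resulting order has $c$-cost zero within groups. Hence the minimum $c$-cost is at most $\gamma^2B$, and the output has $c$-cost at most $(1+\delta)\gamma^2B$.

If the output reverses a pair within a group, its $w$-cost is at most $1$, which its $c$-cost covers. So the total $w$-cost of the output is at most
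\[
(1+\delta)\gamma^2B+\frac A{1-\delta}\le\frac{(1+\delta)^3}{(1-\delta)^2}(A+B)\le(1+8\delta)(A+B).
\]
The last step holds because $(1+\delta)^3/(1-\delta)^2$ is convex, equals $1$ at $\delta=0$, and is below $2$ at $\delta=1/8$.

Finally, replacing the posteriors by estimates changes $R_n$ of every order by at most $2\tau$. Applying this to the output and to an optimal order adds at most $2\tau+2(1+\epsilon)\tau\le6\tau$.\qed

\end{document}
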